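# HETEROSKEDASTIC FACTOR MIXTURES FROM TWO MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

Nonparametric identification of a finite mixture ordinarily takes three repeated measurements. We ask whether the third is needed in the factor model $Y_t=X+\sigma(X)U_t$, where $X$ takes finitely many values and the errors are i.i.d., independent of $X$, and have an unknown nondegenerate distribution. Fix any such model and multiply the factor values by $\lambda>0$, holding the type-specific scales fixed. For all but finitely many $\lambda$, two measurements identify the number of types, their weights, and their distributions. No rank, moment, smoothness, or symmetry condition is required. There are no exceptional $\lambda$ if the location-scale family of the error is linearly independent. An example with eleven types and three-point errors shows that exceptions can occur, even under the usual rank condition. Outside a finite set of $\lambda$, a minimum-distance estimator recovers the number of types and converges at the parametric rate.

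**Keywords:** finite mixture, heteroskedastic factor model, Kotlarski's lemma, nonparametric identification, repeated measurements.

## INTRODUCTION

Repeated measurements make it possible to learn a mixture without choosing a parametric family for its components. The number required matters in practice, since twin studies, two-wave panels, and duplicate assays supply only two.

For unrestricted components, two are in general too few (Hall and Zhou, 2003). Three suffice under a rank condition; see Kasahara and Shimotsu (2009), Allman, Matias, and Rhodes (2009), and, for continuous latent variables, Hu and Schennach (2008). Without a rank condition, a $K$-component mixture may require $2K-1$ (Vandermeulen and Scott, 2019). The method of Bonhomme, Jochmans, and Robin (2012, 2016) displays the role of the third measurement. The bivariate distribution determines the components up to an orthogonal matrix, and a simultaneous diagonalization built from the trivariate distribution selects that matrix.

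The main application in Bonhomme, Jochmans, and Robin (2012) is the heteroskedastic factor model
$$Y_t=X+\sigma(X)U_t,$$
with discrete $X$. Its components all have the same unknown shape, a fact that their estimator does not use. Benaglia, Chauveau, and Hunter (2009) proposed an EM-type algorithm for mixtures of this kind. Can the common shape take the place of the third measurement?

Earlier results with fewer than three measurements rest on other restrictions. Kotlarski's (1967) lemma requires the disturbance to be independent of the factor, so that $\sigma$ is constant. So do its refinements by Evdokimov and White (2012), Gassiat, Le Corff, and Lehéricy (2022), and Capitao-Miniconi, Gassiat, and Lehéricy (2024). Bordes, Mottelet, and Vandekerkhove (2006) and Hunter, Wang, and Hettmansperger (2007) use one measurement, with symmetric errors and a common scale. Hu and Sasaki (2017) restrict the supports of the errors, and Jochmans, Henry, and Salanié (2017) restrict the tails of a two-component mixture.

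We show that the common shape is enough, with few exceptions. Multiply the factor values by a signal-to-noise parameter $\lambda$. For every nondegenerate error distribution, two measurements identify the model for all but finitely many $\lambda$. The competing models may have any finite number of types and any error distribution. The exceptional set is empty when the location-scale family of the error is linearly independent, as it is for normal or Student errors. It is not always empty. Outside a finite set of $\lambda$, we also obtain root-$N$ estimators without any regularity condition on the errors.

Section I treats linearly independent families, using Higman's (1940) argument on units in group rings. Section II removes this assumption and discusses estimation. Section III covers the simulation designs of Bonhomme, Jochmans, and Robin (2012) and gives the counterexample.

## I FREE ERROR DISTRIBUTIONS

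Let $G$ be the group of maps $g(u)=x+\sigma u$ with $\sigma>0$. Write $gF$ for the image of a measure $F$ under $g$, and call it a *copy* of $F$. We use the same symbol for a probability measure and its distribution function.

The errors $U_1,U_2$ are i.i.d., with law $F$ and characteristic function $\varphi$, and are independent of the type. Type $k$ has probability $\omega_k$ and is described by $g_k(u)=x_k+\sigma_ku$. The law of $(Y_1,Y_2)$ is
$$H=\sum_{k=1}^K\omega_k\,F_k\otimes F_k,\qquad F_k\equiv g_kF.\tag{1.1}$$
The following is part of the definition of a model throughout.

**Assumption 1.1.** $F$ is not a point mass, the $g_k$ are distinct, and the $\omega_k$ are positive.

Replacing $F$ by $aF$ and each $g_k$ by $g_ka^{-1}$, for some $a\in G$, is a change of normalization. A *competitor* is any model $(\tilde F,\tilde g_j,\tilde\omega_j)_{j\le J}$, with any finite $J$, that yields the same $H$. The model is *identified* if every competitor coincides with it up to normalization and labeling. One measurement never suffices when $K\ge2$, because the marginal law of $Y_1$ is itself a one-type model.

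### 1.1 Restrictions implied by two measurements

For bounded measurable $\psi$,
$$\sum_k\omega_k\Big(\int\psi\,dF_k\Big)^2=\mathbb E[\psi(Y_1)\psi(Y_2)]=\sum_j\tilde\omega_j\Big(\int\psi\,d\tilde F_j\Big)^2 .$$
The two sets of components therefore annihilate the same functions, and so
$$\operatorname{span}\{F_1,\dots,F_K\}=\operatorname{span}\{\tilde F_1,\dots,\tilde F_J\}.\tag{1.2}$$

Next we show that, for every nondegenerate $F$,
$$\text{the measures } gF\otimes gF,\ g\in G,\ \text{are linearly independent.}\tag{1.3}$$
Suppose that a nontrivial combination vanishes, with coefficients $c_\ell$ on distinct maps $x_\ell+\sigma_\ell u$. Put $A_\sigma(r)\equiv\sum_{\ell:\sigma_\ell=\sigma}c_\ell e^{irx_\ell}$. These entire functions are not all zero, and
$$\sum_\sigma A_\sigma(s+t)\,\varphi(\sigma s)\,\varphi(\sigma t)=0 .$$
Let $m$ be their lowest order of vanishing at zero. Set $t=r-s$, divide by $r^m$, and let $r\to0$. This gives $\sum_\sigma a_\sigma|\varphi(\sigma s)|^2=0$ for all $s$, with the $a_\sigma$ not all zero.

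The same combination of the laws of $\sigma\Delta$ then vanishes, where $\Delta\equiv U_1-U_2$. Integrating $|y|^{iz}1\{y\ne0\}$ against it yields
$$\Big(\sum_\sigma a_\sigma\sigma^{iz}\Big)\,\mathbb E\big[|\Delta|^{iz}1\{\Delta\neq0\}\big]=0,\qquad z\in\mathbb R .$$
The expectation is nonzero near $z=0$. The first factor thus vanishes on an interval, which forces every $a_\sigma$ to be zero. This contradiction proves (1.3).

By (1.3), a competitor with error law $F$ has the same maps and weights as the model. To prove identification, it is therefore enough to show that $\tilde F$ is a copy of $F$.

### 1.2 Identification

**Assumption 1.2.** $F$ is *free*, meaning that the measures $gF$, $g\in G$, are linearly independent.

By Yakowitz and Spragins (1968), this says that finite location-scale mixtures of $F$ are identifiable from one measurement when $F$ is known. It holds for the normal, logistic, Laplace, and Cauchy laws (Bourouihiya, 2019, Theorem 4.2) and for Student's law (Holzmann, Munk, and Gneiting, 2006). It fails for the uniform law and for the self-similar densities of wavelet theory.

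By (1.2), there are finite sets $\mathcal A,\mathcal B\subset G$ and nonzero coefficients such that
$$\tilde F=\sum_{a\in\mathcal A}c_a\,aF,\qquad F=\sum_{b\in\mathcal B}d_b\,b\tilde F=\sum_{b\in\mathcal B}\sum_{a\in\mathcal A}d_bc_a\,(ba)F .$$
Order $G$ by declaring $g\prec g'$ when $g(u)<g'(u)$ for all large $u$. This is a total order, and it is preserved by composition on either side. The largest product $ba$ therefore arises from only one pair $(b,a)$, and so does the smallest.

If $\mathcal A$ had two or more elements, these two products would differ. The double sum would then give nonzero coefficients to two distinct copies of $F$, contradicting Assumption 1.2. Hence $\mathcal A$ is a singleton, and comparing total masses gives $\tilde F=aF$. We have proved the following.

**Theorem 1.** *If $F$ is free, two measurements identify the model for all $K$, all distinct $g_1,\dots,g_K$, and all positive weights.*

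The competitor's error law need not be free. Thus, whenever one measurement identifies finite location-scale mixtures of a known $F$, two identify them with $F$ unknown.

## II ARBITRARY ERROR DISTRIBUTIONS

We now drop Assumption 1.2 and index the factor values by their spread.

**Assumption 2.1.** $g_k(u)=\lambda\xi_k+\sigma_ku$, where the $\xi_k$ are distinct and $\lambda>0$.

Any model with distinct factor values has this form. We hold $F$, the $\xi_k$, and the $\sigma_k$ fixed and let $\lambda$ vary. None of them is known to the analyst, and competitors remain unrestricted.

### 2.1 Identification

In view of Theorem 1, suppose that $F$ is not free. The plan is to replace $F$ by a sequence of moments that obeys all of its linear relations. For a suitable absolute value on $\mathbb R$, these moments behave like those of a compactly supported law, and the types have disjoint supports.

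**Surrogate moments.** The law $F$ need not have moments. We claim that there are nevertheless an integer $p\ge0$ and a real linear functional $\Lambda$ on polynomials, with $\Lambda(1)=1$, that have the following property. Writing $\Lambda_g(P)\equiv\Lambda(P\circ g)$, for any finitely many maps $h_\ell(u)=y_\ell+s_\ell u$ in $G$ and real $c_\ell$,
$$\sum_\ell c_\ell\,h_\ell F=0\quad\Longrightarrow\quad\sum_\ell c_\ell s_\ell^{\,p}\,\Lambda_{h_\ell}=0.\tag{2.1}$$

The construction continues a Mellin transform through a functional equation, a standard device (see Flajolet, Gourdon, and Dumas, 1995). Let
$$M(z)\equiv\int_0^1\varphi(t)t^{z-1}dt,\qquad \operatorname{Re}z>0 .$$
If $B(t)=\sum_jb_jt^j$ is entire, a Taylor expansion and a change of variable give, for each $n\ge0$,
$$\int_0^1B(t)\varphi(\sigma t)t^{z-1}dt=\sum_{j=0}^nb_j\sigma^{-z-j}M(z+j)+R(z),\tag{2.2}$$
where $R$ is holomorphic on $\operatorname{Re}z>-n-1$.

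Because $F$ is not free, $\sum_\sigma B_\sigma(t)\varphi(\sigma t)=0$ for finitely many entire functions $B_\sigma$, not all zero. After dividing by a power of $t$, we may assume that some $B_\sigma(0)\ne0$. Then $\chi(z)\equiv\sum_\sigma B_\sigma(0)\sigma^{-z}$ is not identically zero. By (2.2),
$$\chi(z)M(z)=\sum_{j=1}^n\chi_j(z)M(z+j)+R_n(z),\tag{2.3}$$
with $\chi_j$ entire and $R_n$ holomorphic on $\operatorname{Re}z>-n-1$. Induction on $n$ extends $M$ meromorphically to $\mathbb C$.

One term of $\chi$ dominates as $z\to-\infty$, so $\chi$ vanishes at only finitely many of the points $0,-1,-2,\dots$. By (2.3), the orders of the poles of $M$ at these points are bounded. There is a pole at zero, since $zM(z)\to\varphi(0)=1$ as $z\downarrow0$. Let $q\ge1$ be the largest of these orders, and define the nonzero formal series
$$\rho(t)\equiv\sum_{n\ge0}r_nt^n,\qquad r_n\equiv\lim_{z\to-n}(z+n)^qM(z).$$

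Now take any relation as on the left of (2.1), so that $\sum_\ell c_\ell e^{ity_\ell}\varphi(s_\ell t)=0$. Apply (2.2), multiply by $(z+n)^q$, and let $z\to-n$. The result is the coefficient of $t^n$ in the formal identity
$$\sum_\ell c_\ell e^{ity_\ell}\rho(s_\ell t)=0 .$$
Let $r_p$ be the first nonzero coefficient of $\rho$, and write $\rho(t)=r_pt^p\sum_n\bar m_n(it)^n/n!$, so that $\bar m_0=1$. Comparing coefficients gives
$$\sum_\ell c_\ell s_\ell^{\,p}\sum_{j=0}^n\binom nj y_\ell^{\,n-j}s_\ell^{\,j}\,\bar m_j=0,\qquad n\ge0 .$$
Taking real parts proves (2.1), with $\Lambda(u^n)=m_n\equiv\operatorname{Re}\bar m_n$.

**Separating the types.** Let $\Bbbk$ be a countable subfield of $\mathbb R$ containing all $m_n$, $\xi_k$, and $\sigma_k$. Suppose for now that $\lambda$ is transcendental over $\Bbbk$. Setting $\|Q(\lambda)\|=2^{\deg Q}$ for polynomials $Q$ over $\Bbbk$ defines an ultrametric absolute value on $\Bbbk(\lambda)$; that is, $\|a+b\|\le\max(\|a\|,\|b\|)$.

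Such an absolute value extends to every extension field. One uses the Gauss norm on a transcendence basis and then extends to the algebraic part (Lang, 2002, Chapter XII). Fix an extension to $\mathbb R$. Nonzero elements of $\Bbbk$ have absolute value one, and $\|\lambda\|=2$.

To $g(u)=x+\sigma u$ attach the disc $D_g\equiv\{y:\|y-x\|\le\|\sigma\|\}$. Any two discs are nested or disjoint. For a polynomial $P$, let $\|P\|_g$ be the largest absolute value of a coefficient of $P\circ g$. This norm is ultrametric and submultiplicative. Since $\|m_n\|\le1$,
$$\|\Lambda_{g'}(P)\|\le\|P\|_{g'}\le\|P\|_g\qquad\text{whenever }D_{g'}\subset D_g .\tag{2.4}$$

Relations split over disjoint discs. Precisely, if $D_0$ is maximal among finitely many discs $D_{h_\ell}$, then
$$\sum_\ell c_\ell\Lambda_{h_\ell}=0\quad\Longrightarrow\sum_{\ell:\,D_{h_\ell}\subset D_0}c_\ell\Lambda_{h_\ell}=0.\tag{2.5}$$
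This is an elementary case of non-archimedean Runge approximation (see Fresnel and van der Put, 2004), and we prove it directly.

Let $D_0,\dots,D_n$ be the distinct maximal discs, with centers $a_j$, radii $\varrho_j$, and norms $\|\cdot\|_j$. Number them so that $d_j\equiv\|a_j-a_0\|$ is nondecreasing. Disjointness gives $d_j>\max(\varrho_0,\varrho_j)$ for $j\ge1$. Put
$$Q(y)\equiv\prod_{j=1}^n\Big(\frac{y-a_j}{a_0-a_j}\Big)^{e_j}.$$
On $D_0$ each linear factor is within $\varrho_0/d_j<1$ of one, so $\|Q-1\|_0<1$. On $D_j$ the $j$th linear factor has norm $\varrho_j/d_j<1$, and the later ones have norm at most one. Choosing $e_1,e_2,\dots$ successively large gives $\|Q\|_j<1$ for all $j\ge1$.

The polynomials $Q_m\equiv1-(1-Q^m)^m$ then satisfy $\|Q_m-1\|_0\to0$ and $\|Q_m\|_j\to0$ for $j\ge1$. Evaluating the relation at $PQ_m$ and using (2.4) proves (2.5).

In particular, since $\Lambda_h(1)=1$, a term whose disc is disjoint from all the others must have coefficient zero.

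**Two properties of the types.** Put $\mu_k\equiv\Lambda_{g_k}(y)=\lambda\xi_k+\sigma_km_1$. For transcendental $\lambda$ we now verify the following.

**(P1)** The $\Lambda_{g_k}$ are linearly independent, and the $\mu_k$ are distinct.

**(P2)** Suppose that $h\in G$, that the index sets $S,S'$ each have at least two elements, and that
$$\sum_{k\in S}c_k\Lambda_{hg_k}=\sum_{l\in S'}d_l\Lambda_{g_l}$$
with all coefficients nonzero. Then $h$ maps $\{\mu_k:k\in S\}$ onto $\{\mu_l:l\in S'\}$.

The discs $D_{g_k}$ have radius one, and their centers are at mutual distance two. They are thus disjoint. As $\mu_k\in D_{g_k}$, (P1) follows from (2.5).

For (P2), let $\tau$ be the slope of $h$. Replacing $P$ by $P\circ h^{-1}$ exchanges the roles of the two sides, so we may assume that $\|\tau\|\le1$. The discs $D_{hg_k}$ have radius $\|\tau\|$ and centers at mutual distance $2\|\tau\|$, so they too are disjoint.

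By (2.5), each $D_{g_l}$ with $l\in S'$ meets, and hence contains, one of them. Since $S'$ has at least two elements, two of their centers are at distance two. Hence $\|\tau\|=1$, and all discs in the relation have radius one. The relation therefore splits into pairs $c_k\Lambda_{hg_k}=d_l\Lambda_{g_l}$ that match $S$ with $S'$. Evaluating each pair at $1$ and at $y$ gives $h(\mu_k)=\mu_l$, which proves (P2).

These properties no longer mention $\|\cdot\|$. Failure of either means that there exist real numbers (coefficients, and the two parameters of $h$) satisfying, jointly with $\lambda$, a finite Boolean combination of polynomial equations and inequalities. Here each identity between functionals, which gives one equation per monomial, reduces to finitely many equations by Hilbert's basis theorem.

The Tarski–Seidenberg theorem states that projections of semialgebraic sets are semialgebraic (Bochnak, Coste, and Roy, 1998, Section 2.2). The set of $\lambda$ at which (P1) or (P2) fails is thus a finite union of points and intervals. It contains only numbers algebraic over $\Bbbk$, so it is countable. It is therefore finite.

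**Excluding competitors.** Take $\lambda$ outside this finite set. By (P1) and (2.1), the $F_k$ are linearly independent. By (1.2), a competitor has components $\tilde F_j=\sum_kc_{jk}F_k$. Comparing the coefficients of $F_k\otimes F_l$ in the two expressions for $H$ gives
$$\sum_j\tilde\omega_jc_{jk}c_{jl}=0,\qquad k\ne l.\tag{2.6}$$
Let $S_j\equiv\{k:c_{jk}\ne0\}$. If some $S_j$ is a singleton, then $\tilde F$ is a copy of $F$ and we are done.

Suppose instead that every $S_j$ has at least two elements, and let $Z_j\equiv\{\mu_k:k\in S_j\}$. The map $h=\tilde g_{j'}\tilde g_j^{-1}$ sends $\tilde F_j$ to $\tilde F_{j'}$. By (2.1) and (P2), it sends $Z_j$ onto $Z_{j'}$.

Choose $j$ so that $Z_j$ has the largest diameter in the ordinary sense, and let $\mu_k<\mu_l$ be its endpoints. By (2.6), some $j'\ne j$ also has $k,l\in S_{j'}$. By maximality, $Z_{j'}$ has the same endpoints. The increasing affine map $h$ then fixes two points, so $\tilde g_j=\tilde g_{j'}$. This contradicts Assumption 1.1 and completes the proof of our main result.

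**Theorem 2.** *Let $F$ be any nondegenerate distribution, let $\xi_1,\dots,\xi_K$ be distinct, and let $\sigma_1,\dots,\sigma_K$ be positive. There is a finite set $\mathcal E$ such that, for every positive $\lambda\notin\mathcal E$ and all positive weights, two measurements identify the model with $g_k(u)=\lambda\xi_k+\sigma_ku$. For such $\lambda$ the components are linearly independent.*

The rank condition that is usually assumed is here part of the conclusion.

### 2.2 Estimation

Let $\hat H$ be the empirical distribution function of $N$ independent draws of $(Y_1,Y_2)$. Let $\hat d_J$ be the infimum of $\|\tilde H-\hat H\|_\infty$ over all $J$-type models, where $\tilde H$ is the bivariate distribution function of the model. Define $\hat K$ as the smallest $J$ with $\hat d_J\le N^{-1/2}\log N$, or as one if there is none. The estimator is any $\hat K$-type model that comes within $N^{-1/2}$ of the infimum. Probabilities are outer probabilities where necessary.

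Its rate follows from an inverse bound, which we prove by a compactness argument in the style of Chen (1995). The bound requires us to exclude finitely many more values of $\lambda$.

**A first-order property.** Consider the pairs $(a,b)$ for which some $\nu\in\operatorname{span}\{gF:g\in G\}$ satisfies
$$\int(a+bu)\psi'(u)\,dF(u)=\int\psi\,d\nu\qquad\text{for all }\psi\in C_c^\infty(\mathbb R).\tag{2.7}$$
They form a subspace of $\mathbb R^2$, and $\nu$ is linear in $(a,b)$. So there is a finite set $\mathcal G\subset G$, depending only on $F$, such that every such $\nu$ lies in $\operatorname{span}\{\gamma F:\gamma\in\mathcal G\}$.

For $k\ne l$, let $k^*$ index the largest of the $\xi$'s if $\xi_l>\xi_k$, and the smallest otherwise. We claim that the following holds for all but finitely many $\lambda$.

**(P3)** For all $k\ne l$, the measure $g_k^{-1}g_lF$ is not a linear combination of the $g_k^{-1}g_{l'}F$ with $l'\ne l$, the $g_{k^*}^{-1}g_{l'}F$ with $l'\le K$, and the $\gamma F$ with $\gamma\in\mathcal G$.

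The intercept of $g_k^{-1}g_l$ is $\lambda t$, where $t=(\xi_l-\xi_k)/\sigma_k\ne0$. By the choice of $k^*$, the maps in the first two lists have intercepts $\lambda t'$ with $t'\ne t$. If $F$ is free, (P3) therefore holds unless $\lambda t$ is the intercept of a member of $\mathcal G$.

If $F$ is not free, enlarge $\Bbbk$ to contain the coefficients of the maps in $\mathcal G$. For transcendental $\lambda$, all the discs involved have radius one, and that of $g_k^{-1}g_l$ is disjoint from the rest. By (2.5), the version of (P3) with each $gF$ replaced by $\Lambda_g$ holds. The Tarski–Seidenberg argument extends this version to all but finitely many $\lambda$, and (2.1) then gives (P3).

**An inverse bound.** Fix $\lambda\notin\mathcal E$ satisfying (P3). Consider any $K$-type model, and put $\delta\equiv\|\tilde H-H\|_\infty$. We show that there is a constant $\kappa$ such that, for all small $\delta$, after relabeling and normalizing $\tilde g_1=g_1$,
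$$\max_k\Big\{|\tilde\omega_k-\omega_k|+\|\tilde F_k-F_k\|_\infty+|\tilde x_k-x_k|+|\tilde\sigma_k-\sigma_k|\Big\}\le\kappa\delta.\tag{2.8}$$
It suffices to show that every sequence of models with $\delta\to0$ has a subsequence along which the left side is $O(\delta)$.

Collect the component distribution functions in a vector $\mathbf F(y)$, and the weights in a diagonal matrix $\Omega$. By linear independence, there are points $y_1,\dots,y_K$ for which $A\equiv[F_k(y_j)]_{j,k}$ is nonsingular. Now
$$\tilde A\tilde\Omega\tilde A'=[\tilde H(y_j,y_{j'})]\to A\Omega A',$$
and $\tilde A$ and $\tilde\Omega$ are bounded. Their inverses are therefore bounded as well. Comparing $\tilde H(y_j,y)$ with $H(y_j,y)$ gives, uniformly in $y$,
$$\tilde{\mathbf F}(y)=\Gamma\,\mathbf F(y)+O(\delta),\qquad\Gamma\equiv(\tilde A\tilde\Omega)^{-1}A\Omega.\tag{2.9}$$
Letting $y\to\infty$ shows that the rows of $\Gamma$ sum to $1+O(\delta)$.

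Along a subsequence, $\Gamma$ and $\tilde\Omega$ converge. The $\tilde F_k$ then converge uniformly to $K$ linearly independent distribution functions, whose mixture is $H$. The $\tilde F_k$ share the same largest jump. If one limit were a point mass, all would be, and $Y_1=Y_2$ almost surely. This is ruled out by Assumption 1.1.

By the convergence-of-types theorem (Billingsley, 1995, Theorem 14.2), the maps $\tilde g_k\tilde g_1^{-1}$ converge in $G$, and the limits are copies of one another. The limiting mixture is thus a competitor. By Theorem 2, after relabeling and normalizing, $\Gamma\to I$ and $\tilde g_k\to g_k$.

Write $E\equiv\Gamma-I$ and $g_k^{-1}\tilde g_k(u)=u+a_k+b_ku$. Let $\varepsilon$ be the Euclidean norm of $(E,a,b)$. Suppose that $\varepsilon$ is not $O(\delta)$. Along a further subsequence,
$$\delta/\varepsilon\to0,\qquad (E,a,b)/\varepsilon\to(E^*,a^*,b^*)\ne0 .$$
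The supremum norm is invariant under $G$, so (2.9) yields
$$(g_k^{-1}\tilde g_k)\tilde F=F+\sum_lE_{kl}\,g_k^{-1}g_lF+O(\delta).$$
For $k=1$ the left side is $\tilde F$. Subtract that equation, integrate $\psi\in C_c^\infty(\mathbb R)$, divide by $\varepsilon$, and pass to the limit. This gives
$$\int(a_k^*+b_k^*u)\psi'(u)\,dF=\int\psi\,d(\nu_k-\nu_1),\qquad\nu_k\equiv\sum_lE^*_{kl}\,g_k^{-1}g_lF.\tag{2.10}$$

By (2.7), all differences $\nu_k-\nu_{k'}$ lie in $\operatorname{span}\{\gamma F:\gamma\in\mathcal G\}$. Taking $k'=k^*$, (P3) gives $E^*_{kl}=0$ for $k\ne l$. The rows of $E^*$ sum to zero, so $E^*=0$.

Equation (2.10) now says that $(a_k^*+b_k^*u)\,dF(u)$ has derivative zero. It is therefore a constant multiple of Lebesgue measure. The constant is zero because $F$ is finite. As $F$ is not a point mass, $a_k^*=b_k^*=0$, which is a contradiction.

Hence $\varepsilon=O(\delta)$, and (2.9) gives $\|\tilde F_k-F_k\|_\infty=O(\delta)$. Comparing marginals gives $\sum_k(\tilde\omega_k-\omega_k)F_k=O(\delta)$. Linear independence then bounds the weights, and (2.8) follows.

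**The rate.** Donsker's theorem gives $\|\hat H-H\|_\infty=O_p(N^{-1/2})$, so $\hat d_K=O_p(N^{-1/2})$. A model with fewer than $K$ types has a singular matrix $[\tilde H(y_j,y_{j'})]$. Such models are therefore bounded away from $H$, and $\hat K=K$ with probability approaching one. On that event the fitted model has $\delta=O_p(N^{-1/2})$, and (2.8) applies.

**Theorem 3.** *Let $F$, the $\xi_k$, and the $\sigma_k$ be as in Theorem 2. For each fixed $\lambda>0$ outside a finite set, and any fixed positive weights, $\Pr[\hat K=K]\to1$. After relabeling,*
$$\hat\omega_k-\omega_k=O_p(N^{-1/2}),\qquad\|\hat F_k-F_k\|_\infty=O_p(N^{-1/2}),$$
*and the intercept and slope of $\hat g_k\hat g_1^{-1}$ converge to those of $g_kg_1^{-1}$ at the same rate.*

The weights could not be estimated at a faster rate even if the types were observed.

## III ILLUSTRATIONS

We first give a condition under which a particular $\lambda$ can be checked, and then exhibit an exceptional one.

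### 3.1 Bounded errors

The factor designs of Bonhomme, Jochmans, and Robin (2012) use Beta(2,2) errors, which are not free. Indeed, four points span six intervals. The six corresponding densities are continuous piecewise quadratics that vanish at the outer points, and such functions form a space of dimension five.

Suppose, more generally, that $F$ has bounded support. Suppose also that only one type reaches the lowest point of the support of $Y_1$, and only one reaches the highest. Any competitor has bounded errors too. Normalize both $U$ and $\tilde U$ to have support with convex hull $[0,1]$, and let type 1 reach the lowest point, $x_1$.

For small $\epsilon>0$, condition on $Y_1\le x_1+\epsilon$. The conditional law of $Y_2$ is
$$F_1=\sum_{j:\,\tilde x_j=x_1}\pi_j\tilde F_j,$$
with positive $\pi_j$ summing to one. Comparing supports gives $\tilde\sigma_j\le\sigma_1$ for these $j$. Comparing means then gives $\mathbb E[U]\le\mathbb E[\tilde U]$, with equality only if $F=\tilde F$. The same argument at the highest point gives $\mathbb E[1-U]\le\mathbb E[1-\tilde U]$. Equality must therefore hold.

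**Theorem 4.** *Suppose that $F$ has bounded support and that each endpoint of the support of $Y_1$ is reached by exactly one type. Then two measurements identify the model.*

All four factor designs of Bonhomme, Jochmans, and Robin (2012) satisfy this condition. Their third measurement is not needed for identification.

### 3.2 An eleven-component mixture

Let $F$ be uniform on $\{0,1,3\}$. Take eleven equally likely types, whose components are uniform on the following triples.

| Scale | Supports |
|---|---|
| 1 | {2,3,5}, {3,4,6}, {4,5,7}, {5,6,8}, {6,7,9}, {7,8,10} |
| 2 | {0,2,6}, {1,3,7}, {2,4,8} |
| 3 | {0,3,9}, {1,4,10} |

The eleven means are distinct. After centering the error, this is a model $Y_t=X+\sigma(X)U_t$ with $\mathbb E[Y_t|X]=X$.

The triples contain 33 pairs $\{y,y+d\}$, each exactly once:

| $d$ | 1 | 2 | 3 | 4 | 6 | 9 |
|---|---|---|---|---|---|---|
| $y$ | 2,…,7 | 0,…,8 | 0,…,7 | 2,…,4 | 0,…,4 | 0,1 |

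Each listed pair has probability $1/99$ in either order. The probability of $(y,y)$ is $1/99$ times half the number of listed pairs containing $y$. The list therefore determines $H$.

The list is invariant under the reflection $y\mapsto10-y$. The reflected triples thus generate the same $H$. They are copies of $\{0,2,3\}$, which is not an increasing affine image of $\{0,1,3\}$. The two models have no component in common, and their errors have opposite skewness.

The components are nevertheless linearly independent. In a vanishing combination, let $\alpha$, $\beta$, and $\gamma$ be the coefficients of $\{0,3,9\}$, $\{1,4,10\}$, and $\{2,4,8\}$. The equations at the points $0,1,2,3,7,8,9,10$ determine the other eight coefficients from these three. The equations at $5$, $6$, and $4$ then read
$$2\alpha+3\beta=2\gamma,\qquad \beta=2\alpha,\qquad \alpha=4\beta+2\gamma ,$$
and their only solution is zero.

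**Theorem 5.** *There is a model with eleven distinct factor values, three-point errors, and linearly independent components that two measurements do not identify. The exceptional set in Theorem 2 can therefore be nonempty.*

By Theorem 2, any sufficiently small nonzero change in $\lambda$ restores identification in this example.

## CONCLUDING REMARKS

With a discrete factor and i.i.d. errors, a common unknown shape replaces the third measurement for all but finitely many signal-to-noise ratios. Several questions remain open. The proof of Theorem 2 gives no bound on the number of exceptional ratios. The counterexample has discrete errors, and we do not know whether one exists with a density. The arguments also use the finiteness of the number of types and do not extend as they stand to a continuous factor.

On the statistical side, Theorem 3 is a pointwise rate. We have not derived a limit distribution, and the estimator involves a nonconvex search. A natural next step is to keep the whitening step of Bonhomme, Jochmans, and Robin (2012) and to choose the orthogonal matrix that gives the components a common shape.
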